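# Short Proofs of the Curvature Identity and the Tracking Bound for Utility-Gated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Utility gating slows the updates of selected parameters during continual learning. Anonymous (2027) analyzes a diffusion model of gating through two theorems, a stationary utility–curvature identity and a distributional tracking bound. We give short, self-contained proofs of both, with the same conclusions and constants. The tracking bound follows by testing the learner's law against a log density ratio, testing the target's law against the ratio itself, and subtracting. This uses no probability current and no derivative of the gate. The curvature identity follows from the variation-of-constants formula and one product rule. Its trace and Gibbs clauses are two instances of a single orthogonality relation. Neither proof needs the boundary-decay hypotheses of the original.

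## 1 Introduction

Continual learning requires a network to keep adapting as its data change. Utility-based perturbed gradient descent supports this by giving each parameter a gate that scales its gradient and its injected noise (Elsayed & Mahmood, 2024). Anonymous (2027), hereafter the source paper, studies which layers should be gated. Its Theorem 3.2 expresses stationary utility through gated curvature. Its Theorem 3.5 bounds the error of following a moving target and motivates treating the layers separately.

The existing proof of the tracking bound extends the entropy method of Balasubramanian et al. (2022). It differentiates a KL divergence, rewrites the drift through the target's stationary current, and shows that this current contributes nothing. Feng & Li (2020) use the same decomposition for a fixed target. Another route is to invoke an entropy estimate for diffusions with different drifts (Bogachev et al., 2016; Lacker & Le Flem, 2022), but such an estimate already contains the difficulty.

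We keep every derivative on a test function, so the drift cancels without being decomposed. The tools are Itô calculus, the product rule, and the basic convergence theorems of integration.

**Contributions.** First, we prove the tracking bound from one pair of compactly supported test functions (Theorem 3.5). One subtraction removes the drift, the second derivatives of the densities, and the cross terms created by the cutoff. Second, we shorten the proof of the curvature identity, including all its special cases (Theorem 3.2). Third, we show that several hypotheses can be dropped, among them boundary decay, uniform ellipticity, and exponential moments. Our theorem numbers match those of the source paper.

Appendix C identifies the origin of each borrowed idea.

## 2 Background

Let $\mathcal L$ be a loss on $\mathbb R^N$, with gradient $g$ and Hessian $\mathbf H$. Fix a weight decay $\lambda\ge0$ and a noise level $\sigma>0$.

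**Gated Dynamics.** For a gating matrix $\mathbf A$ and a standard Brownian motion $B$, the model is

$$d\theta_\tau=b(\theta_\tau)\,d\tau+\sigma\mathbf A(\theta_\tau)\,dB_\tau,\qquad b=-(\lambda\theta+\mathbf Ag).\tag{1}$$

We write $\mathbf D=\frac{\sigma^2}{2}\mathbf A^2$ and $V=\frac\lambda2\|\theta\|^2+\mathcal L$.

**Current and Utility.** A stationary density $\pi$ has the divergence-free current $J=\pi b-\nabla\cdot(\mathbf D\pi)$, where the divergence of a matrix is taken by rows. With $\theta_0\sim\pi$, the utility rate is

$$\mathcal U_\infty=\lim_{s\downarrow0}\frac1s\,\mathbb E\big[-g(\theta_0)(\theta_s-\theta_0)^\top\big].\tag{2}$$

The expected utility of coordinate $i$ is $(\mathcal U_\infty)_{ii}$.

## 3 Theoretical Framework

We state the stationary result first and then let the task vary. Appendix B.4 checks that the source paper's hypotheses imply the ones below.

### 3.1 Continuous-Time Dynamics

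**Assumption 3.1 (Stationary Regularity).**

- The gate $\mathbf A=\mathrm{diag}(a_1,\dots,a_N)$ is $C^1$, with $0<a_i\le1$.
- The loss is $C^2$ and its gradient is Lipschitz.
- Equation 1 has a $C^1$ stationary density $\pi$. The expectation in equation 2 is finite for small $s$, and so are $\mathcal G_i=\mathbb E_\pi[g_i^2]$ and $\Sigma_i=\mathbb E_\pi[(J_i/\pi)^2]$.

**Theorem 3.2 (Utility and Gated Curvature).** *Under Assumption 3.1, the limit in equation 2 exists and*

$$\mathcal U_\infty=\frac{\sigma^2}{2}\mathbb E_\pi[\mathbf H\mathbf A^2]-\int gJ^\top d\theta,\tag{3}$$

$$(\mathcal U_\infty)_{ii}=\frac{\sigma^2}{2}\mathbb E_\pi[H_{ii}a_i^2]-\int g_iJ_i\,d\theta,\tag{4}$$

$$\mathrm{Tr}(\mathcal U_\infty)=\frac{\sigma^2}{2}\mathbb E_\pi[\mathrm{Tr}(\mathbf H\mathbf A^2)],\tag{5}$$

$$\Big|(\mathcal U_\infty)_{ii}-\frac{\sigma^2}{2}\mathbb E_\pi[H_{ii}a_i^2]\Big|\le\sqrt{\mathcal G_i\Sigma_i}.\tag{6}$$

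- *If $\mathbf A=\mathbf I$, then $J=0$ (detailed balance), $\pi\propto e^{-2V/\sigma^2}$, and $\mathcal U_\infty=\frac{\sigma^2}{2}\mathbb E_\pi[\mathbf H]$.*
- *If also $\mathbf H$ is constant, then $\mathcal U_\infty=\frac{\sigma^2}{2}\mathbf H$.*

The proof is in Appendix B.1.

**Takeaway 1.** The stationary current is orthogonal to gradients. Applied to $\mathcal L$, this fact gives the trace identity. Applied to $\pi e^{2V/\sigma^2}$, it gives the ungated case.

### 3.2 Distributional Tracking under Environmental Drift

Now let $b$ and $\mathbf A$ depend on $t\in[0,T]$. Let $\mu_t$ be the law at time $t$ of a solution of the resulting equation. Let $\pi_t$ be an invariant law for the coefficients frozen at time $t$.

**Assumption 3.3 (Coefficients).** The coefficients are Borel, and $\mathbf A$ is symmetric and positive definite. For some constant $C$, we have $\|\mathbf A\|\le C$ and $\|b\|\le C(1+\|\theta\|)$.

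**Assumption 3.4 (Densities and Transport).** The laws $\mu_t$ and $\pi_t$ have positive densities in $C^{1,2}([0,T]\times\mathbb R^N)$, and $\mathrm{KL}(\mu_0\|\pi_0)<\infty$. A Borel field $v$ satisfies $\partial_t\pi_t+\nabla\cdot(\pi_tv_t)=0$ in the sense of distributions.

**Theorem 3.5 (Distributional Tracking Bound).** *Under Assumptions 3.3 and 3.4, put $h=\ln(\mu_t/\pi_t)$ and*

$$\mathcal I_{\mathbf A}(\mu_t\|\pi_t)=\mathbb E_{\mu_t}\|\mathbf A\nabla h\|^2,\qquad P_T(\mathbf A)=\int_0^T\mathbb E_{\mu_t}\|\mathbf A^{-1}v_t\|^2\,dt.$$

*If $P_T(\mathbf A)<\infty$, then*

$$\int_0^T\mathcal I_{\mathbf A}(\mu_t\|\pi_t)\,dt\le\frac4{\sigma^2}\mathrm{KL}(\mu_0\|\pi_0)+\frac4{\sigma^4}P_T(\mathbf A).\tag{7}$$

A formal calculation shows the mechanism. Write $Q=\partial_t+b\cdot\nabla+\mathrm{Tr}(\mathbf D\nabla^2)$. Averages under $\mu_t$ evolve by $Q$, and averages under $\pi_t$ evolve by $Q+v\cdot\nabla$. Since $e^h\pi_t=\mu_t$ has mass one,

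$$\frac d{dt}\mathbb E_{\mu_t}[h]=\mathbb E_{\mu_t}[Qh],\qquad 0=\frac d{dt}\mathbb E_{\pi_t}[e^h]=\mathbb E_{\mu_t}\big[Qh+\nabla h\cdot\mathbf D\nabla h+v\cdot\nabla h\big].$$

Subtracting removes $Qh$. Completing a square and integrating then gives equation 7. The proof in Appendix B.2 makes the same subtraction with a cutoff in place.

**Corollary 3.6 (Blockwise Bound).** *In Theorem 3.5, split $\theta=(\phi,W)$ and $v=(v^\phi,v^W)$, and let $\mathbf A=\mathrm{diag}(\alpha_\phi\mathbf I,\alpha_W\mathbf I)$ for positive functions $\alpha_\phi,\alpha_W$. Then equation 7 holds with*

$$P_T(\mathbf A)=\int_0^T\mathbb E_{\mu_t}\left[\frac{\|v_t^\phi\|^2}{\alpha_\phi^2}+\frac{\|v_t^W\|^2}{\alpha_W^2}\right]dt.$$

**Takeaway 2.** The Fisher information is the Itô correction that appears on passing from $h$ to $e^h$. The form of the drift plays no role, so the absence of detailed balance causes no extra work.

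## 4 Comparison of the Proofs

Table 1 lists the steps that are removed or replaced. Its equation numbers refer to the source paper.

Table 1: Ingredients of the original proofs and of the proofs given here.

| Theorem | Source paper | This paper |
|---|---|---|
| 3.5 | Differentiation of KL under the integral (37) | Not needed |
| 3.5 | Two currents and a cancellation of gate derivatives (39–41) | Not needed |
| 3.5 | Three integrations by parts with assumed boundary decay (42, 44) | One subtraction, with an explicit cutoff error |
| 3.2 | Drift lemma with an appeal to growth conditions (16–21) | Variation of constants |
| 3.2 | Surface integral assumed to vanish (26–28) | Integral of an integrable derivative |
| 3.2 | A second surface integral (29–32) and a cited Gibbs formula (35–36) | One lemma, used twice |

The larger simplification is in Theorem 3.5. For Theorem 3.2, the matrix identity still rests on the integration by parts used in the source paper, and the savings lie in the steps around it.

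## 5 Conclusion

Both theorems of the source paper follow from suitable choices of test functions. The tracking bound compares the log density ratio with its exponential. The trace and equilibrium clauses of the curvature identity both express orthogonality of the current to gradients. The terms at infinity are controlled by quantities that the statements already require to be finite.

## A Notation and Setup

**Generator.** Let $K=b\cdot\nabla+\mathrm{Tr}(\mathbf D\nabla^2)$, so that $Q=\partial_t+K$. Direct differentiation gives

$$Q(fk)=f\,Qk+k\,Qf+2\nabla f\cdot\mathbf D\nabla k,\qquad Qe^h=e^h\big(Qh+\nabla h\cdot\mathbf D\nabla h\big).\tag{8}$$

By Itô's formula, an invariant law satisfies $\mathbb E_\pi[Kf]=0$ for $f\in C_c^2$. Under Assumption 3.1 this reads $\int J\cdot\nabla f=0$, which extends to $f\in C_c^1$ by mollification.

**Cutoffs.** Fix a smooth, radially nonincreasing function $\chi_1$ that equals $1$ for $\|\theta\|\le1$ and $0$ for $\|\theta\|\ge2$. For $R\ge1$, put $\chi_R(\theta)=\chi_1(\theta/R)$. Its derivatives are supported in $R\le\|\theta\|\le2R$, where $\|b\|=O(R)$ and $\mathbf D$ is bounded. Hence, with $C$ independent of $R$ and $t$,

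$$\chi_R\uparrow1,\qquad R\,\|\nabla\chi_R\|+|Q\chi_R|\le C\,\mathbf 1_{\{\|\theta\|\ge R\}}.\tag{9}$$

## B Full Proofs

### B.1 Proof of Theorem 3.2

At a zero of $\pi$ we have $\nabla\pi=0$, and hence $J=0$. The Cauchy–Schwarz inequality therefore gives

$$\int|J_j|\le\sqrt{\Sigma_j},\qquad\int|g_iJ_j|\le\sqrt{\mathcal G_i\Sigma_j}.\tag{10}$$

**Lemma B.1.** *If $u\in C^1$ and $J\cdot\nabla u$ is integrable or has one sign, then $\int J\cdot\nabla u=0$.*

*Proof.* Take $f=\chi_{n^2}\,n\tanh(u/n)$ in $\int J\cdot\nabla f=0$. By equation 9,

$$\Big|\int\chi_{n^2}\,\mathrm{sech}^2(u/n)\;J\cdot\nabla u\Big|\le\frac Cn\int\|J\|.$$

The weight on the left increases to $1$ as $n\to\infty$. Apply dominated or monotone convergence. □

*Proof of Theorem 3.2.* **The limit.** Itô's formula for $e^{\lambda s}\theta_s$ gives

$$\theta_s-\theta_0=(e^{-\lambda s}-1)\theta_0-\int_0^se^{-\lambda(s-r)}(\mathbf Ag)(\theta_r)\,dr+\sigma\int_0^se^{-\lambda(s-r)}\mathbf A(\theta_r)\,dB_r.$$

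Insert this into equation 2. Both integrals and $g(\theta_0)$ lie in $L^2$, so the assumed finiteness of the expectation makes $\lambda g\theta^\top$ integrable under $\pi$. The stochastic integral is orthogonal to $g(\theta_0)$. The process $(\mathbf Ag)(\theta_r)$ has continuous paths and identically distributed values in $L^2$, so it is continuous in $L^2$. Letting $s\downarrow0$ yields $\mathcal U_\infty=-\mathbb E_\pi[gb^\top]$, with $gb^\top\in L^1(\pi)$.

**The matrix identity.** Put $F=g_iD_{jj}\pi$. By the product rule and the definition of $J$,

$$\partial_jF=\pi H_{ij}D_{jj}+\pi g_ib_j-g_iJ_j.$$

The function $F$ and all three terms on the right are integrable. Since $|\int\chi_R\,\partial_jF|\le\frac CR\int|F|$, we get $\int\partial_jF=0$. This is entry $(i,j)$ of equation 3. Taking $j=i$ gives equation 4, and equation 10 then gives equation 6.

**The trace and the ungated case.** Lemma B.1 with $u=\mathcal L$ turns the trace of equation 3 into equation 5. If $\mathbf A=\mathbf I$, take instead $u=\pi e^{2V/\sigma^2}$. Then

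$$J=-\pi\nabla V-\tfrac{\sigma^2}2\nabla\pi=-\tfrac{\sigma^2}2e^{-2V/\sigma^2}\nabla u.$$

Thus $J\cdot\nabla u\le0$, and the lemma forces $\nabla u=0$. Hence $J=0$ and $\pi\propto e^{-2V/\sigma^2}$. Both remaining formulas for $\mathcal U_\infty$ follow from equation 3. □

### B.2 Proof of Theorem 3.5

*Proof.* Let $f\in C^{1,2}$ vanish for $\theta$ outside a compact set. Then

$$\Big[\mathbb E_{\mu_t}f\Big]_0^T=\int_0^T\mathbb E_{\mu_t}[Qf]\,dt,\tag{11}$$

$$\Big[\mathbb E_{\pi_t}f\Big]_0^T=\int_0^T\mathbb E_{\pi_t}[Qf+v\cdot\nabla f]\,dt.\tag{12}$$

Equation 11 is Itô's formula. Equation 12 is the weak form of the continuity equation, with the zero term $\mathbb E_{\pi_t}[Kf]$ added.

**The subtraction.** Write $\chi=\chi_R$. Use $f=\chi(1+h)$ in equation 11 and $f=\chi e^h$ in equation 12. By equation 8,

$$\begin{aligned}Q\big(\chi(1+h)\big)&=S+h\,Q\chi,\\ e^{-h}(Q+v\cdot\nabla)(\chi e^h)&=S+\chi\big(\nabla h\cdot\mathbf D\nabla h+v\cdot\nabla h\big)+v\cdot\nabla\chi,\end{aligned}$$

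where $S=\chi\,Qh+Q\chi+2\nabla\chi\cdot\mathbf D\nabla h$. Since $e^h\pi_t=\mu_t$, subtracting the two equations cancels $S$ and leaves

$$\Big[\mathbb E_{\mu_t}[\chi h]\Big]_0^T+\int_0^T\mathbb E_{\mu_t}\big[\chi(\nabla h\cdot\mathbf D\nabla h+v\cdot\nabla h)\big]dt=\int_0^T\mathbb E_{\mu_t}[h\,Q\chi-v\cdot\nabla\chi]\,dt.\tag{13}$$

Expanding $\|\frac\sigma2\mathbf A\nabla h+\frac1\sigma\mathbf A^{-1}v\|^2\ge0$ gives

$$\nabla h\cdot\mathbf D\nabla h+v\cdot\nabla h\ge\frac{\sigma^2}4\|\mathbf A\nabla h\|^2-\frac1{\sigma^2}\|\mathbf A^{-1}v\|^2.\tag{14}$$

**Removing the cutoff.** Suppose first that $\mathrm{KL}(\mu_t\|\pi_t)$ is bounded on $[0,T]$. Since $x\ln x\ge-1/e$, we have $\mathbb E_{\mu_t}|h|\le\mathrm{KL}(\mu_t\|\pi_t)+2/e$. Also $\int_0^T\mathbb E_{\mu_t}\|v\|\,dt<\infty$, because $\mathbf A$ is bounded and $P_T(\mathbf A)<\infty$. By equation 9 and dominated convergence, the right side of equation 13 tends to zero as $R\to\infty$, and the endpoint terms tend to the KL divergences. Equation 14 and monotone convergence give

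$$\mathrm{KL}(\mu_T\|\pi_T)+\frac{\sigma^2}4\int_0^T\mathcal I_{\mathbf A}(\mu_t\|\pi_t)\,dt\le\mathrm{KL}(\mu_0\|\pi_0)+\frac1{\sigma^2}P_T(\mathbf A).$$

The first term is nonnegative, so equation 7 follows. This completes the proof under the source paper's hypotheses, which make the KL divergence differentiable on $[0,T]$.

**Extension to the weaker hypotheses.** For $0<\delta<1$, put

$$\nu_t=(1-\delta)\pi_t+\delta\mu_t,\qquad\kappa=(1-\delta)\pi_t/\nu_t\in(0,1).$$

A convex combination of equations 11 and 12 shows that $(\nu,\kappa v)$ satisfies equation 12 in place of $(\pi,v)$. Invariance entered the argument only through that equation, and $\mathrm{KL}(\mu_t\|\nu_t)\le\ln(1/\delta)$. The case just proved therefore applies to this pair.

We have $\nabla\ln(\mu_t/\nu_t)=\kappa\nabla h$. Concavity of the logarithm gives $\mathrm{KL}(\mu_0\|\nu_0)\le\mathrm{KL}(\mu_0\|\pi_0)$. Hence

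$$\int_0^T\mathbb E_{\mu_t}\big[\kappa^2\|\mathbf A\nabla h\|^2\big]dt\le\frac4{\sigma^2}\mathrm{KL}(\mu_0\|\pi_0)+\frac4{\sigma^4}P_T(\mathbf A).$$

As $\delta\downarrow0$ we have $\kappa\uparrow1$, and monotone convergence gives equation 7. □

### B.3 Proof of Corollary 3.6

*Proof.* For this gate, $\|\mathbf A^{-1}v\|^2=\|v^\phi\|^2/\alpha_\phi^2+\|v^W\|^2/\alpha_W^2$. □

### B.4 Scope of the Regularity Assumptions

The source paper does not name smoothness classes for its densities. It defines $J$ pointwise and uses the Fokker–Planck equation classically. Our $C^1$ and $C^{1,2}$ conditions make those conventions explicit.

The rest of our Assumption 3.1 is contained in the source paper's Assumption 3.1 and the finiteness conditions after its equation 4. We do not use coercivity of $V$, a lower bound on $\mathcal L$, growth bounds on gate derivatives, or vanishing boundary terms.

For Assumption 3.3, the source paper's gates satisfy $0<a_i\le1$ and its gradients are $L$-Lipschitz. Thus $\|b(\theta;t)\|\le(\lambda+L)\|\theta\|+\|g(0;t)\|$. Taylor's theorem gives

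$$|g_i(0;t)|\le|\mathcal L(e_i;t)-\mathcal L(0;t)|+L/2.$$

This is bounded on $[0,T]$, because the source paper's loss is continuous in $t$.

Our Assumption 3.4 is part of the source paper's Assumption 3.4. The tracking proof does not use exponential moments, boundary decay, or minimality of $v$. The gate need not be diagonal, differentiable, or uniformly bounded below. As in the source paper, the existence of the densities is assumed.

## C Extended Related Work

### C.1 Entropy estimates and moving targets

The entropy balance behind equation 13 is known. Lacker & Le Flem (2022, equation 1.5 and Lemma 3.1) give it for two drifts and constant isotropic noise. Bogachev et al. (2016) prove entropy estimates with variable diffusion matrices. Those works cover less regular solutions than we do, and localization by cutoffs is standard in that literature.

The closest antecedent of our calculation is Hilder et al. (2018, Section 1.2). For jump processes, they insert a multiple of the log density ratio into a variational formula and move the generator onto the ratio. What we add is the matched pair $\chi(1+h)$ and $\chi e^h$, which makes the diffusion calculation rigorous in a single subtraction. Equation 8 is the usual diffusion calculus (Bakry et al., 2014). The mixture at the end of Appendix B.2 is the one that defines the skew divergence (Lee, 1999).

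Equation 12 says that adding $v$ to the drift keeps a diffusion on the curve $\pi_t$. This idea appears in the escorted dynamics of Vaikuntanathan & Jarzynski (2008). Guo et al. (2025) combine it with Girsanov's theorem to bound the KL divergence in the opposite direction. Recent analyses of Langevin dynamics with moving targets include Habring & Zach (2026), Nitanda et al. (2026), and Xin et al. (2026).

### C.2 Stationary identities

The reduction of utility to $-\mathbb E_\pi[gb^\top]$, the integration by parts behind equation 3, and the use of Cauchy–Schwarz for equation 6 come from the source paper. Equation 5 is a continuous-time counterpart of the second fluctuation–dissipation relation of Yaida (2019).

Orthogonality of the current to gradients underlies the Helmholtz decomposition of a stationary diffusion (Da Costa & Pavliotis, 2022). Using such orthogonality to identify an invariant law as a Gibbs law is also an established idea (Bogachev & Röckner, 1995; see also Bogachev et al., 2004). Lemma B.1 is an elementary version, available here because finiteness of the $\Sigma_i$ makes the current integrable.
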